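# On the Laws of Information for Learning Tasks

Claude

*Autonomous unpublished manuscript*

**Abstract**

The algorithmic theory of transfer learning measures the relatedness of tasks by the Kolmogorov complexity of programs that compute them, and the result depends on which programs are chosen. We study a measure that depends only on the tasks, taken to be total computable functions. It is the length of the shortest converter that turns every program for the source tasks into a program for the target tasks. Up to logarithmic terms, it equals the total log loss of Solomonoff's predictor on the targets when it may query the sources.

Our main theorem is that a linear upper bound on one such quantity in terms of others holds for tasks, with logarithmic precision, if and only if it holds for Shannon entropy. Every information inequality, Shannon-type or not, can be written in this form. The theorem holds even though the chain rule, submodularity and the information distance theorem all fail for tasks by linear margins. We determine all complexity profiles of two tasks and all joint complexity profiles of three. We also show that learning $m$ tasks in parallel can be $m$ times cheaper than sequential transfer in any order.

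## 1 Introduction

Transfer learning tries to make a new task cheaper by drawing on tasks already learned, and multitask learning does the same for several tasks at once (Caruana, 1997). Both need a measure of what tasks have in common, and rules for reasoning with that measure. If we know what it costs to learn certain groups of tasks from others, what follows about the remaining groups?

Baxter (2000) modelled related tasks as sharing an inductive bias, and Ben-David and Schuller (2003) as transformations of one another. Juba (2006) proposed a numerical measure, the joint Kolmogorov complexity of the hypotheses. Mahmud (2009) built a universal theory of transfer on conditional complexity and information distance.

In that theory a task is represented by a program, which is a string, and the laws of information for strings are well understood. With logarithmic precision, $K(x,y)=K(x)+K(y|x)$, so the order in which objects are described does not matter. With the same precision, a single program of length $\max\{K(x|y),K(y|x)\}$ converts in both directions (Bennett et al., 1998).¹ More generally, strings obey exactly the linear inequalities of Shannon entropy (Hammer et al., 2000).

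A task, however, has many programs. A comment added to the source program can reduce the conditional complexity of the target to zero without changing either task. Mahmud (2009, Sect. 5) takes up this objection, and recovers the usual laws for programs accompanied by proofs of equivalence. But the last line of such a proof contains the original program, so the resulting measure still depends on its text.

Nor can we obtain the laws for tasks by truncating them to strings. Truncation at length $t$ introduces error terms that grow with $t$. Even given their lengths, the complexities of the prefixes of a sequence yield no computable bound on the complexity of the sequence (Durand et al., 2002).

In this paper we work with the tasks themselves. For groups of tasks $S$ and $T$, let $\kappa(T|S)$ be the length of the shortest converter that succeeds on *every* program for $S$. We prove that an inequality

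$$\kappa(T_0|S_0)\le\sum_i\lambda_i\,\kappa(T_i|S_i),\qquad \lambda_i\ge0,$$

holds with logarithmic precision exactly when it holds for entropy (Theorem 4.1). So any linear guarantee on a transfer cost that can be derived by treating tasks as random variables is correct, and no other such guarantee is.

The individual steps of such a derivation may nevertheless be false. There are $m$ tasks that cost $n$ bits together, although each costs $n$ bits given all the others (Corollary 5.2). Two tasks obey only the obvious inequalities (Theorem 5.3). The joint complexities of three tasks need not be submodular, and we describe all their possible values (Theorem 5.4). Two-way conversion can cost the sum of the one-way costs rather than their maximum (Theorem 5.5).

The definition of $\kappa$ is an instance of the complexity of problems of Shen and Vereshchagin (2002). Its relation to query access comes from Hoyrup and Rojas (2017). Failures of classical laws are known for other restricted complexities: Bauwens (2014) refuted the chain rule for online complexity, and Muchnik et al. (2010) found a factor of two for total bijective conversion. Our counterexamples belong to the same tradition of games and finite-injury constructions. The proof of the main theorem uses a variant of the heavy-path decomposition of Sleator and Tarjan (1983) to extract random variables from partial computations.

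¹ Bauwens (2020) showed that the constant precision claimed in Mahmud (2009, Theorem 3.10) does not hold. We do not use that claim.

## 2 Preliminaries

Let $\mathcal B:=\{0,1\}$, $\mathbb N_m:=\{1,\dots,m\}$ and $\log:=\log_2$. The length of $x$ is $l(x)$, and $\alpha[t]$ is the prefix of $\alpha$ of length $t$. We write $x\preceq y$ if $x$ is a prefix of $y$. Two strings are *comparable* if one is a prefix of the other. A *chain* is a set of pairwise comparable strings, and an *antichain* is a set of pairwise incomparable strings.

We fix a universal prefix machine $U$ and write $K(x|y)$ for its conditional complexity (Li and Vitányi, 1997). Shannon entropy is denoted by $H$. Constants in $O(\cdot)$ may depend on the number of tasks and on the inequality under discussion, but not on the tasks. Throughout, $n\ge2$.

We use three standard universal objects, over whichever finite alphabets are needed.

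*Programs.* Every binary string is a program that prints a finite or infinite sequence. The numbering is acceptable, so the recursion theorem applies, and it simulates every other effective numbering with constant overhead in length.

*Query machines.* For $p\in\mathcal B^*$, the map $\Phi_p$ from strings to strings is computable uniformly in $p$, and $z\preceq z'$ implies $\Phi_p(z)\preceq\Phi_p(z')$. For infinite $\beta$, $\Phi_p(\beta)$ is the limit over the prefixes of $\beta$. Any fixed oracle algorithm with $k$ bits of advice is realized by some $\Phi_p$ with $l(p)\le k+O(1)$.

*Predictors.* $\mathbf M^\beta$ is the universal lower semicomputable semimeasure with oracle $\beta$ (Solomonoff, 1978; see Ebtekar et al., 2026, for the oracle form). It gives every antichain total mass at most $1$. If $\mathbf M^\beta(y)>2^{-k}$, then a finite computation that reads a finite prefix of $\beta$ confirms this.

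## 3 The Transfer Complexity of Tasks

We first define the measure, and then relate it to prediction.

### 3.1 The Task Space

**Definition 3.1** *A task is a computable infinite binary sequence. For tasks $\alpha_1,\dots,\alpha_m$ and $T\subseteq\mathbb N_m$, the sequence $\alpha_T$ over the alphabet $\mathcal B^T$ lists the tasks in $T$ side by side. In particular, $\alpha_\emptyset$ is the sequence over a one-letter alphabet.*

A total computable function $f:\mathbb N\to\mathbb N$ is encoded by $1^{f(0)}01^{f(1)}0\cdots$, and programs and queries translate effectively in both directions. The definition therefore covers classifiers, deterministic environments, and probability measures whose values are rational and computed exactly.

**Definition 3.2** *A string $p$ converts $\beta$ to $\alpha$ if $U(p,e)$ is a program for $\alpha$ whenever $e$ is a program for $\beta$. The transfer complexity of $\alpha$ given $\beta$ is*

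$$\kappa(\alpha|\beta):=\min\{l(p): p\text{ converts }\beta\text{ to }\alpha\}.$$

When the tasks are understood, we write $\kappa(T|S):=\kappa(\alpha_T|\alpha_S)$ and $\kappa(T):=\kappa(T|\emptyset)$, and we abbreviate $\{1,2\}$ to $12$. Up to a constant, $\kappa(T)$ is the least complexity of a program for $\alpha_T$.

Whichever source program $e$ is supplied, Mahmud's transfer prior $2^{-K(\cdot|e)}$ gives weight at least $2^{-\kappa(\alpha|\beta)}$ to some program for the target. So upper bounds on $\kappa$ give Bayesian error bounds that do not depend on how the source was written.

### 3.2 Programs, Queries and Prediction Errors

A learner might receive the source data instead of a source program. Define

$$C(\alpha|\beta):=\min\{l(p):\Phi_p(\beta)=\alpha\},\qquad L(\alpha|\beta):=\sup_t\,-\log\mathbf M^\beta(\alpha[t]).$$

Thus $L$ is the total log loss on $\alpha$ of the universal predictor that may query $\beta$. The lemmas below show that $\kappa$, $C$ and $L$ nearly coincide. They adapt known arguments, the first of which goes back to de Leeuw et al. (1956).

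**Lemma 3.3** *Suppose an algorithm, possibly with an oracle, enumerates a set $Z$ of strings whose antichains have at most $N$ elements. Then every sequence with infinitely many prefixes in $Z$ can be computed uniformly from the algorithm, its oracle and a suitable index $i\le N$.*

**PROOF.** Maintain a list of pairwise incomparable strings. When $z$ is enumerated, ignore it if it is a prefix of an entry. If it properly extends an entry, replace that entry by $z$. Otherwise append $z$.

The list has at most $N$ entries, and entries only grow. After $z$ has been processed, some entry extends $z$. So if $\alpha$ has infinitely many prefixes in $Z$, one entry comes to extend infinitely many of them, and that entry converges to $\alpha$. □

**Lemma 3.4 (after Hoyrup and Rojas, 2017)** *From $p$ and $n$ one can compute $p'$, with $l(p')\le l(p)+O(\log n)$, such that $\Phi_{p'}(\beta)=\alpha$ whenever $p$ converts $\beta$ to $\alpha$ and $\beta$ has a program of length at most $n$.*

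**PROOF.** For programs $a,b$ of length at most $n$ and a string $y$, the recursion theorem gives a program $e=e(a,b,y)$ that behaves as follows. It copies the output of $a$, while computing $U(p,e)$ and running the resulting program. If that program prints $y$, then $e$ *switches*. It stops copying $a$, having printed some string $z(a,b,y)$, waits until the output of $b$ extends this string, and copies $b$ from then on.

With oracle $\beta$, accept $y$ if there is an $a$ such that, for every $b$, the program $e(a,b,y)$ switches and $z(a,b,y)\preceq\beta$. This condition is semidecidable.

Suppose $y\preceq\alpha$, and let $a$ be a program for $\beta$. If some $e(a,b,y)$ never switched, it would be a program for $\beta$. Its conversion would then print $y$, forcing a switch. Hence $y$ is accepted.

Conversely, suppose $y$ is accepted, and let $b$ be a program for $\beta$. Then $e(a,b,y)$ is a program for $\beta$ whose conversion prints $y$, so $y\preceq\alpha$.

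The machine $\Phi_{p'}$ extends its output to each accepted string that extends its current output. □

**Lemma 3.5** *If $\kappa(\mathbb N_m)\le n$, then $\kappa(\alpha_T|\alpha_S)$, $C(\alpha_T|\alpha_S)$ and $L(\alpha_T|\alpha_S)$ differ by $O(\log n)$, for all $S,T$.*

**PROOF.** Both $\alpha_S$ and $\alpha_T$ have programs of length at most $n+O(1)$, so $C\le n+O(1)$. A converter can answer queries by running its input program, so $\kappa\le C+O(\log n)$. Lemma 3.4 gives the reverse inequality.

Mixing the outputs of all $\Phi_p$ with weights $2^{-l(p)}(l(p)+2)^{-2}$ gives $L\le C+O(\log n)$. For the reverse, put $k:=\lfloor L\rfloor+1$ and apply Lemma 3.3 to $\{y:\mathbf M^{\alpha_S}(y)>2^{-k}\}$. □

## 4 Transfer Inequalities

### 4.1 The Main Theorem

**Theorem 4.1** *Fix sets $S_i,T_i\subseteq\mathbb N_m$ for $0\le i\le q$ and reals $\lambda_1,\dots,\lambda_q\ge0$. The following are equivalent.*

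*(1) All jointly distributed random variables $X_1,\dots,X_m$ with finitely many values satisfy*

$$H(X_{T_0}|X_{S_0})\le\sum_{i=1}^q\lambda_iH(X_{T_i}|X_{S_i}).\tag{4.1}$$

*(2) All tasks $\alpha_1,\dots,\alpha_m$ with $\kappa(\mathbb N_m)\le n$ satisfy*

$$\kappa(T_0|S_0)\le\sum_{i=1}^q\lambda_i\,\kappa(T_i|S_i)+O(\log n).\tag{4.2}$$

*(3) Statement (2) holds with $o(n)$ in place of $O(\log n)$.*

The proof is in Sect. 4.2. By Lemma 3.5, the same equivalence holds for the prediction losses $L$.

As an example, take the following inequality from the study of database joins (Abo Khamis et al., 2016):

$$2\kappa(1234)\le\kappa(12)+\kappa(23)+\kappa(34)+\kappa(4|13)+\kappa(1|24)+O(\log n).$$

Suppose each of the three pairs costs $k$ bits and the two transfers are free. Composing converters describes the four tasks in about $2k$ bits, whereas the theorem gives about $3k/2$. The proof for entropy adds four inequalities:

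$$H(12)+H(23)\ge H(123)+H(2),\qquad H(2)+H(34)\ge H(234),$$
$$H(123)+H(4|13)\ge H(1234),\qquad H(234)+H(1|24)\ge H(1234).$$

The first of these is false for tasks (Sect. 5.3), but the conclusion survives. In fact every information inequality survives once it is suitably written.

**Corollary 4.2** *If $\sum_Ta_TH(X_T)\ge0$ is valid for entropy, then all tasks with $\kappa(\mathbb N_m)\le n$ satisfy*

$$\Big(\sum_{a_T<0}|a_T|\Big)\kappa(\mathbb N_m)\le\sum_{a_T>0}a_T\,\kappa(T)+\sum_{a_T<0}|a_T|\,\kappa(\mathbb N_m|T)+O(\log n).$$

*For $m\ge4$, the cone of linear inequalities among the $\kappa(T|S)$ that hold with logarithmic precision is not finitely generated.*

**PROOF.** For the first claim, substitute $H(X_T)=H(X_{\mathbb N_m})-H(X_{\mathbb N_m}|X_T)$ in the negative terms and apply Theorem 4.1.

Suppose the cone were finitely generated. Then so would be the subcone in which only $\kappa(\mathbb N_m)$ may have a negative coefficient. Map this subcone linearly, replacing $\kappa(T|S)$ by $H(X_{S\cup T})-H(X_S)$. By Theorem 4.1 and the first claim, the image is exactly the cone of valid entropy inequalities. Matúš (2007) proved that this cone is not finitely generated for $m\ge4$. □

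In particular, the non-Shannon inequality of Zhang and Yeung (1998) constrains the costs of transfer.

### 4.2 Proof of Theorem 4.1

To prove: (3) ⇒ (1) ⇒ (2). The implication (2) ⇒ (3) is immediate.

**PROOF.** *(3) ⇒ (1).* Draw $t$ independent copies of $(X_1,\dots,X_m)$. Let $x_v$ be a self-delimiting code for the $t$ values of $X_v$, and put $\alpha_v:=x_v0^\infty$. We can read $x_S$ from any program for $\alpha_S$, and build such a program from $x_S$. Hence $\kappa(T|S)=K(x_T|x_S)+O(1)$, and we may take $n=O(t)$.

The expectation of $K(x_T|x_S)$ is $tH(X_T|X_S)+O(\log t)$, a standard estimate (Li and Vitányi, 1997; Hammer et al., 2000). Take expectations in (3), divide by $t$, and let $t\to\infty$.

*(1) ⇒ (2).* We enumerate all finite pieces of tasks that appear to satisfy the right-hand bounds. The difficulty is that most of these pieces come from computations that later stall or become inconsistent. We show that every antichain of sufficiently well checked pieces gives rise to random variables, so that (4.1) bounds its size. Lemma 3.3 then applies.

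*Step 1: Removing unreachable tasks.* Let $V$ be the least set that contains $S_0$ and contains $T_i$ whenever $i\ge1$ and $S_i\subseteq V$.

Take $X_v$ constant for $v\in V$, and equal to one common fair bit for $v\notin V$. Every term on the right of (4.1) vanishes, so the left side vanishes too. Hence $T_0\subseteq V$.

Next, extend arbitrary variables $(X_v)_{v\in V}$ by setting $X_w:=X_V$ for $w\notin V$. The terms with $S_i\not\subseteq V$ vanish, so (4.1) remains valid without them.

We may therefore assume that $V=\mathbb N_m$, and order the terms so that

$$S_i\subseteq S_0\cup T_1\cup\dots\cup T_{i-1}\qquad(1\le i\le q).$$

*Step 2: Candidates and ladders.* Put $u_i:=C(\alpha_{T_i}|\alpha_{S_i})$ and $u:=u_1+\dots+u_q=O(n)$. A *candidate* is a tuple $c=(p_1,\dots,p_q)$ with $l(p_i)=u_i$. There are $2^u$ candidates.

A candidate defines finite or infinite sequences $\alpha^c_v$. For $v\in S_0$, put $\alpha_v^c:=\alpha_v$. For any other $v$, take the first $i\ge1$ with $v\in T_i$, and let $\alpha^c_v$ be component $v$ of $\Phi_{p_i}(\alpha^c_{S_i})$. Here $\alpha^c_{S_i}$ is cut to the length of its shortest component. All these sequences can be generated with oracle $\alpha_{S_0}$.

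Let $R:=mu+1$. A *ladder* for $c$ is a sequence $t_0<t_1<\dots<t_R$ such that every $\alpha_v^c$ has length at least $t_R$, and

$$\alpha^c_{T_i}[t_r]\ \preceq\ \Phi_{p_i}\big(\alpha^c_{S_i}[t_{r+1}]\big)\qquad(1\le i\le q,\ 0\le r<R).\tag{4.3}$$

Let $Z$ be the set of strings $\alpha^c_{T_0}[t_0]$, over all candidates and their ladders. Given $u_1,\dots,u_q$, it is enumerable with oracle $\alpha_{S_0}$.

A candidate made of correct query machines reproduces all the tasks, and has a ladder starting at every $t_0$. So $Z$ contains every prefix of $\alpha_{T_0}$.

*Step 3: Ranks and roots.* Take a nonempty antichain in $Z$. For each of its members choose a candidate and a ladder that produce it, and let $\Omega$ be the set of chosen pairs. Strings produced by one candidate are comparable, so $|\Omega|\le2^u$. For $\omega=(c,t_0,\dots,t_R)\in\Omega$, write

$$z_v^r(\omega):=\alpha^c_v[t_r].$$

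Fix $v$. The *weight* of a string $z$ is the number of $\omega\in\Omega$ with $z\preceq z_v^R(\omega)$. For a string of weight $w\ge1$, its *rank* is $\lfloor\log w\rfloor\in\{0,\dots,u\}$, and its *root* is its shortest prefix of the same rank. Extending a string cannot raise its rank. We need two facts about strings of positive weight.

(A) *Strings with the same root are comparable.* Otherwise they would count disjoint subsets of $\Omega$. If their rank is $\rho$, their root would then have weight at least $2^{\rho+1}$, a contradiction.

(B) *Comparable strings of equal rank have the same root.* This follows from the definition. In particular, the members of a chain have at most $u+1$ different roots.

*Step 4: The random variables.* Fix $\omega$. The sum over $v$ of the ranks of $z_v^r(\omega)$ lies between $0$ and $mu$, and does not increase with $r$. Since $R=mu+1$, there is an $r=r(\omega)<R$ such that no rank changes from $r$ to $r+1$. By (B), we can define

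$$Y_v(\omega):=\text{the common root of }z_v^{r(\omega)}(\omega)\text{ and }z_v^{r(\omega)+1}(\omega).$$

Give $\Omega$ the uniform distribution, and put $\Delta:=m\log(u+1)$. We estimate each term of (4.1) for the variables $Y_v$.

If $\omega\ne\omega'$, then $z^0_v(\omega)$ and $z^0_v(\omega')$ are incomparable for some $v\in T_0$. Their extensions are also incomparable, so $Y_v(\omega)\ne Y_v(\omega')$ by (A). Thus $H(Y_{T_0})=\log|\Omega|$. For $v\in S_0$, all the strings $z_v^r(\omega)$ are prefixes of $\alpha_v$, so (B) gives $H(Y_{S_0})\le\Delta$. Hence

$$H(Y_{T_0}|Y_{S_0})\ge\log|\Omega|-\Delta.\tag{4.4}$$

Now let $i\ge1$, and consider the elements $\omega$ with a given value of $Y_{S_i}$ and a given machine $p_i$. By (A), their strings $\alpha^c_{S_i}[t_{r(\omega)+1}]$ are comparable in every component, so they form a chain. The monotone map $\Phi_{p_i}$ sends this chain to a chain. By (4.3), the strings $\alpha^c_{T_i}[t_{r(\omega)}]$ form a chain as well. By (B), $Y_{T_i}$ takes at most $(u+1)^m$ values on these elements. There are $2^{u_i}$ choices of $p_i$, so

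$$H(Y_{T_i}|Y_{S_i})\le u_i+\Delta.\tag{4.5}$$

*Step 5: Conclusion.* Substituting (4.4) and (4.5) in (4.1) gives

$$\log|\Omega|\le\sum_i\lambda_iu_i+\Big(1+\sum_i\lambda_i\Big)\Delta.$$

This bounds every antichain in $Z$. By Lemma 3.3, we can compute $\alpha_{T_0}$ with oracle $\alpha_{S_0}$ from the numbers $u_i$ and an index of $\sum_i\lambda_iu_i+O(\log n)$ bits. This is (4.2) for $C$, and Lemma 3.5 gives it for $\kappa$. □

## 5 Laws That Do Not Carry Over

Theorem 4.1 allows one term on the smaller side of the inequality. We now show that this restriction cannot be dropped, and that the information distance theorem fails too.

### 5.1 Parallel and Sequential Transfer

Suppose each nonempty group $D$ of strings shares its own block of $n_D$ independent random bits. Then $K(x_T|x_S)$ is about the *sum* of $n_D$ over the groups that meet $T$ and miss $S$. For tasks, the sum can be replaced by a maximum.

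**Theorem 5.1** *Given integers $0\le n_D\le n$ for the nonempty $D\subseteq\mathbb N_m$, there are tasks such that, for all $S,T$,*

$$\kappa(T|S)=\max\{n_D: D\cap S=\emptyset,\ D\cap T\ne\emptyset\}+O(\log n),$$

*where an empty maximum is $0$.*

**PROOF.** We build strings $\sigma_1,\dots,\sigma_m$ of a common length $\ell$, initially empty. The provisional tasks are $\alpha_v=\sigma_v0^\infty$. At stage $t$, look for $D$ and $v\in D$ such that $t$ steps of computation, reading at most $t$ letters of the provisional oracle, confirm

$$\mathbf M^{\alpha_{\mathbb N_m\setminus D}}(\sigma_v0)>2^{-n_D}.$$

If there is such a pair, take the first and make a *move of type $(D,v)$*. The move appends $1$ to $\sigma_w$ for every $w\in D$, and then pads all the strings with zeros to length $\max\{\ell,t\}+1$. The moves divide the stages into *phases*.

A move permanently preserves the oracle letters that were read. The strings $\sigma_v0$ belonging to moves of one type form an antichain. So there are fewer than $2^{n_D}$ moves of type $(D,v)$, and there is a last phase. Its provisional tasks are the ones we want. The number of moves and the parameters determine them, so $\kappa(\mathbb N_m)\le n+O(\log n)$.

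No move is available in the last phase. Hence $L(\alpha_v|\alpha_{\mathbb N_m\setminus D})\ge n_D$ for all $v\in D$. If $D$ misses $S$ and $v\in D\cap T$, then Lemma 3.5 gives

$$\kappa(T|S)\ge\kappa(v\,|\,\mathbb N_m\setminus D)-O(1)\ge n_D-O(\log n).$$

For the upper bound, call a move *hidden* if its set $D$ meets $T$ and misses $S$. Give a query machine the parameters and the number of hidden moves. It simulates the construction until all hidden moves have occurred. At the start of each remaining phase, it extends its output to $\sigma_T$ and inspects letter $\ell+1$ of its oracle $\alpha_S$.

If some component of this letter is $1$, the phase will end, and the machine waits for that. Otherwise the phase either lasts forever or ends with a move that misses $S$. Such a move is not hidden, so it misses $T$ too. In this case the machine prints, at each stage $t$ of the phase, the provisional $\alpha_T$ up to length $t$. The padding ensures that these letters are final.

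The last phase is of the second kind, so the machine prints all of $\alpha_T$. Its advice has the length claimed. □

Taking every $n_D$ equal to $n$ gives the following.

**Corollary 5.2** *For every $n$ there are $m$ tasks with $\kappa(\mathbb N_m)=n+O(\log n)$ such that every ordering $v_1,\dots,v_m$ satisfies*

$$\sum_{j=1}^m\kappa(v_j\,|\,v_1\cdots v_{j-1})=mn+O(\log n).$$

The factor $m$ is the largest possible, since each term is at most $\kappa(\mathbb N_m)+O(1)$.

By Lemma 3.5, this is also a statement about prediction loss. Solomonoff's predictor loses about $n$ bits when it learns these tasks side by side. Every lower semicomputable predictor that learns them one at a time loses at least about $mn$ bits, even with unlimited queries to the earlier tasks. Mahmud (2009, Sect. 4.3.1) reports that parallel transfer offers essentially nothing beyond sequential transfer. Corollary 5.2 shows that this changes when the transfer must work from the tasks rather than from particular programs.

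### 5.2 All Profiles of Two Tasks

**Theorem 5.3** *Let $A,B,J,a,b$ be integers in $[0,n]$ with*

$$a\le A\le J\le B+a,\qquad b\le B\le J\le A+b.\tag{5.1}$$

*Then there are tasks $\alpha,\beta$ for which $\kappa(\alpha)$, $\kappa(\beta)$, $\kappa(\alpha,\beta)$, $\kappa(\alpha|\beta)$, $\kappa(\beta|\alpha)$ equal $A,B,J,a,b$ respectively, up to $O(\log n)$. Conversely, these five quantities satisfy (5.1) up to $O(\log n)$ whenever $\kappa(\alpha,\beta)\le n$.*

**PROOF.** The converse follows by composing converters. For existence, put

$$x:=J-B,\qquad y:=J-A,\qquad z:=A+B-J.$$

By (5.1), these are nonnegative, and $a-x$ and $b-y$ lie in $[0,z]$. Apply Theorem 5.1 with $n_1=a-x$, $n_2=b-y$ and $n_{12}=z$. We get tasks $\alpha',\beta'$ whose five quantities are $z,z,z,a-x,b-y$, up to $O(\log n)$.

Put $\alpha:=\xi\alpha'$ and $\beta:=\eta\beta'$, with $\xi\in\mathcal B^x$ and $\eta\in\mathcal B^y$. The five upper bounds hold for every choice of $(\xi,\eta)$. We show that each lower bound fails for less than a sixth of the choices.

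Suppose $C(\alpha|\beta)\le a-d$ for at least a sixth of them. Choose $\eta$ and a string $p$ of length at most $a-d$ uniformly at random. Run $\Phi_p$ on $\eta\beta'$ and delete the first $x$ letters of its output. For fixed $\eta$, different strings $\xi$ need different $p$. So the result is $\alpha'$ with probability at least $2^{x-a+d}/12$. It follows that

$$L(\alpha'|\beta')\le a-x-d+O(\log n),$$

which forces $d=O(\log n)$.

The other four cases are the same. We choose at random any prefix added to the source, and delete any prefix added to a target. Hence some $(\xi,\eta)$ satisfies all five lower bounds. □

For strings there are the further relations $J=A+b=B+a$. For tasks, the values $A=B=J=b=n$ and $a=0$ are possible. Then $\beta$ reveals essentially everything about $\alpha$, while $\alpha$ reveals essentially nothing about the equally complex $\beta$.

### 5.3 All Joint Profiles of Three Tasks

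**Theorem 5.4** *Let $f$ assign integers in $[0,n]$ to the subsets of $\mathbb N_3$, with $f(\emptyset)=0$. Suppose that $f$ is monotone and subadditive, and that*

$$2f(123)\le f(12)+f(13)+f(23).\tag{5.2}$$

*Then there are three tasks with $\kappa(T)=f(T)+O(\log n)$ for all $T$. Conversely, $\kappa$ has these properties up to $O(\log n)$ whenever $\kappa(123)\le n$.*

For example, we may take $f(12)=f(123)=2k$, and $f(T)=k$ for every other nonempty $T$. Adding either of the first two tasks to the third then costs almost nothing, while adding both doubles the cost. So submodularity fails by $k$ bits.

**PROOF.** The converse follows from Theorem 4.1. For existence, we realize the values on pairs and on the triple by strings, and then raise the values on single tasks.

Let $\{i,j,k\}=\mathbb N_3$. Put $g(i):=f(ij)+f(ik)-f(123)$. Define $h(i):=\min\{f(i),g(i)\}$, and $h(T):=f(T)$ for $|T|\ge2$. Consider

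$$a_i:=h(123)-h(jk),\qquad b_i:=g(i)-h(i),\qquad c_i:=h(j)+h(k)-h(jk).$$

Clearly $a_i,b_i\ge0$. Also $c_i\ge0$, because each of $f(j)+f(k)$, $f(j)+g(k)$, $g(j)+f(k)$ and $g(j)+g(k)$ is at least $f(jk)$. The first three bounds follow from subadditivity, and the last from (5.2). The number $s:=c_i-b_i$ does not depend on $i$.

Form three strings from independent fair bits, giving string $i$ its own $a_i$ bits.

- If $s\ge0$, give $s$ common bits to all three strings, and $b_i$ common bits to strings $j$ and $k$.
- If $s<0$, give $c_i$ common bits to strings $j$ and $k$. Also distribute $-s$ triples of bits $(r,r',r\oplus r')$, one component to each string.

In both cases, counting bits shows that the strings in $T$ are uniform on $2^{h(T)}$ values. Pad the strings to a common length, and let $P$ be the set of possible triples.

Call $x\in P$ *spoiled* once we discover that $K(x_T)<h(T)-3$ for some nonempty $T$. Fewer than $7/8$ of the triples are ever spoiled.

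We maintain a triple $x$, and strings $\sigma_1,\sigma_2,\sigma_3$ of a common length $\ell$. A phase ends at stage $t$ when one of the following is found.

- The triple $x$ is spoiled. We replace it by a triple not yet spoiled.
- $\mathbf M(\sigma_v0)>2^{-f(v)}$ for some $v$. We append $1$ to $\sigma_v$, and call this a *$v$-move*.

In either case we then pad the $\sigma_v$ with zeros to length $\max\{\ell,t\}+1$. As in Theorem 5.1, there are fewer than $2^{f(v)}$ $v$-moves. So there is a last phase. Using its values, put $\gamma_v:=\sigma_v0^\infty$ and $\alpha_v:=x_v\gamma_v$.

The final triple is never spoiled, so $\kappa(T)\ge h(T)-O(\log n)$. No further $v$-move occurs, so $\kappa(v)\ge f(v)-O(\log n)$. Together these give all the lower bounds.

For the upper bounds, fix $T$. At the start of each stage $t$, enumerate into $Z$ the current $x_T$ followed by $(\sigma_T0^\infty)[t]$. A phase that ends with a $v$-move for some $v\in T$ contributes one chain. Every other phase contributes only prefixes of $x'_T\gamma_T$, for some $x'\in P$. So $Z$ is a union of at most

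$$2^{h(T)}+\sum_{v\in T}2^{f(v)}\le4\cdot2^{f(T)}$$

chains. It contains infinitely many prefixes of $\alpha_T$, and Lemma 3.3 gives $\kappa(T)\le f(T)+O(\log n)$. □

### 5.4 Information Distance Between Tasks

**Definition 5.5** *$E_0(\alpha,\beta)$ is the least length of a string $p$ such that $U(p,\langle0,\cdot\rangle)$ converts $\alpha$ to $\beta$ and $U(p,\langle1,\cdot\rangle)$ converts $\beta$ to $\alpha$.*

Telling the converter the direction can only help it, so the lower bound below also applies without the direction bit. Up to logarithmic terms, $E_0$ lies between the maximum and the sum of the two one-way complexities. For strings it is always the maximum.

**Theorem 5.6** *For all $a,b\ge1$ there are tasks $\alpha,\beta$ with*

$$\kappa(\alpha|\beta)\le a+O(\log(a+b)),\quad\kappa(\beta|\alpha)\le b+O(\log(a+b)),\quad E_0(\alpha,\beta)\ge a+b.$$

**PROOF.** Put $n:=c(a+b)$, with the constant $c$ chosen below. For each $p$ with $l(p)<a+b$, apply Lemma 3.4 with bound $n$ to its two directions. This gives query machines $F_p$ and $G_p$.

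Begin with an empty string $\sigma$ and with every $p$ unmarked. Carry out steps indexed by $(y,x)\in\mathcal B^b\times\mathcal B^a$, in lexicographic order. At step $(y,x)$, search for an unmarked $p$ and an $s\ge0$ such that

$$y\preceq F_p(\sigma0^s),\qquad\sigma0^{s+1}\preceq G_p(y0^\infty).$$

If the search succeeds, mark $p$, replace $\sigma$ by $\sigma0^s1$, and go to the next step.

There are more steps than strings $p$, so some search never ends. Using the values at that step, put $\alpha:=\sigma0^\infty$ and $\beta:=y0^\infty$. Both tasks are determined by $a,b,n,y,x$, so they have programs of length $a+b+O(\log n)$. This is at most $n$ if $c$ is large enough.

The string $y$ determines $\beta$. Given any program for $\beta$, a converter that knows $a,b,x$ can read $y$, replay the construction up to step $(y,x)$, and obtain $\alpha$. This proves the two upper bounds.

Suppose that some $p$ with $l(p)<a+b$ converts in both directions. Then $F_p(\alpha)=\beta$ and $G_p(\beta)=\alpha$. If $p$ were unmarked, the last search would succeed. So $p$ was marked at an earlier step $(y',x')$, with values $\sigma',s'$, and $\sigma'0^{s'}1\preceq\alpha$.

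If $y'\ne y$, then $F_p(\alpha)$ begins with $y'$ and is not $\beta$. If $y'=y$, then $G_p(\beta)$ begins with $\sigma'0^{s'+1}$ and is not $\alpha$. Both cases are contradictions. □

## 6 Discussion

When relatedness is attached to tasks rather than to their programs, the linear upper bounds on transfer costs are exactly those of Shannon's theory. Several other conclusions drawn from strings are lost. The benefit of transfer need not be symmetric, sequential learning can cost much more than joint learning, and one converter for both directions can be as long as two separate ones.

Two questions remain open. First, Theorem 4.1 concerns total, exactly computed tasks. We have not extended it to arbitrary computable real probabilities or to lower semicomputable semimeasures, although the counterexamples of Sect. 5 are deterministic and so lie in those classes too. Second, we have classified inequalities with several terms on the smaller side only for two tasks and for the joint complexities of three. By Corollary 4.2, no finite list of linear laws can give the answer for four or more tasks.
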